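# When Can Outliers Be Trimmed in Conformalized Robust Principal Component Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized robust principal component analysis (RPCA) removes suspected outliers before calibrating prediction intervals. A large residual may, however, be a draw from heavy-tailed noise, which a distribution-free interval must account for. We determine when outliers can be discounted without losing coverage, for i.i.d. noise of unknown law and additive outliers independent of it. The answer is governed by a number $\theta$, the largest outlier mass that a common convolution factor can transfer to the noise. As the outliers grow, valid intervals of level $1-\alpha$ can stay bounded if $\theta<\alpha$ and cannot if $\theta>\alpha$. For Gaussian noise we find the exact optimal limiting length, and attain it with a procedure that has finite-sample coverage for every noise law. If the outliers are scattered uniformly, $\theta$ equals their rate and none can be discounted. If their rate varies across the matrix and their tails are lighter than Poisson, then $\theta=0$. The oracle length is then attainable even when every row and column is contaminated at a rate above $\alpha$. The tail condition is sharp, and we determine the necessary variation in the rate up to a factor $\sqrt{\log d}$, where $d$ is the dimension.

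## 1 Introduction

Robust principal component analysis models a data matrix as the sum of a low-rank signal, a sparse matrix of gross errors and a noise matrix. Its recovery theory explains when the first two terms can be separated. The low-rank term should be incoherent, and the errors should be placed at random (Candès et al., 2011; Chen et al., 2021) or be few in each row and column (Yi et al., 2016).

Uncertainty quantification requires a second separation, between the errors and the noise. An interval for a clean entry should account for the noise and ignore the errors. The CP-RPCA method of Yuan et al. (2026) pursues this by trimming suspected errors from the calibration set of conformalized matrix completion (Gui et al., 2023). But a distribution-free method cannot assume that the noise is small. We therefore ask: *when do the data prove that their large residuals are not noise, and how short can valid intervals then be?*

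A simple case suggests the answer. Suppose that every outlier equals a large number $M$. If outliers occur at rate 2% everywhere, the data are equally well explained by noise that jumps by $M$ with probability 2%. Now let the rate be 2% in some rows and 3% in the others. If the noise had such jumps, the additional outliers would sometimes land on them and produce residuals near $2M$. The absence of these residuals refutes the explanation, including in the rows with rate 2%.

### 1.1 Related work

Two lines of research are relevant. The first studies *conformal prediction under contamination*. Barber et al. (2023) and Clarkson et al. (2024) bound the effect of contaminated calibration data on coverage. Zhang et al. (2026) show that, under Huber contamination, the length of split conformal intervals breaks down exactly at rate $\alpha$. Yuan et al. (2026) bound the coverage loss of trimming in terms of the outliers that survive it. Wang (2026) also accounts for discarded clean points, and obtains numerical guarantees from independent audit information, such as a clean sample. These works analyze given calibration rules. We optimize over all procedures and use no clean sample, exploiting the additive structure of RPCA to pass the barrier at rate $\alpha$. Additive outliers have also been studied in mean estimation with a known noise law (Diakonikolas et al., 2026).

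The second line studies *deconvolution with an unknown factor*. Kotlarski (1967) identifies the noise from repeated measurements, and Gassiat et al. (2022) do so from a multivariate signal with dependent coordinates, using entire characteristic functions. In blind channel identification, Xu et al. (1995) use channels without common zeros and a cross relation between their outputs. We borrow both ideas, although each entry here is measured only once. The factorization of probability laws, and the rigidity of zero-free entire characteristic functions, are classical (Linnik and Ostrovskii, 1977). Our procedure inverts a Kolmogorov-type test, as in Donoho (1988), and counts low-rank sign patterns, as in Srebro et al. (2004). To our knowledge, the connection between common factors and the length of distribution-free intervals is new.

### 1.2 Our contributions

- We define the irremovable outlier fraction $\theta$ and prove that $\theta=\alpha$ is the threshold for bounded valid intervals, whatever the noise law. For Gaussian noise we obtain the optimal length, including its constant.
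- We show that, for outliers with tails lighter than Poisson, a constant rate is the only obstruction to discounting them all. This fails for Poisson tails. For Cauchy outliers, $\theta$ equals the smallest rate in the matrix.
- We show that the outliers need not be large for this effect to occur. We also locate the variation in rate that it requires at $(pd)^{-1/2}$, up to a factor $\sqrt{\log d}$, where $p$ is the sampling rate.

Section 2 gives the model and the procedure, Section 3 the results and Section 4 some examples. Section 5 discusses limitations. All proofs are in the Appendix.

**Notation.** For a law $F$ on $\mathbb R$, let $\varphi_F$ be its characteristic function, let $F^{[M]}$ be the law of $MV$ for $V\sim F$, and put $c_F(\ell)=\sup_aF([a,a+\ell])$. We call $F$ a *factor* of a law $H$ if $F*G=H$ for some law $G$. For a finite signed measure $H$, put $\|H\|_K=\sup_x|H((-\infty,x])|$. The point mass at zero is $\delta_0$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product.

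## 2 Distribution-free intervals for RPCA

### 2.1 Problem setup

We observe
$$Y_{ij}=X^*_{ij}+S^*_{ij}+E_{ij},\qquad (i,j)\in\Omega\subseteq[d]\times[d],$$
and write $n=|\Omega|$. As in Yuan et al. (2026), the target is the clean matrix $X=X^*+E$, and intervals $\widehat C(i,j)$ are judged by
$$\operatorname{AvgCov}(\widehat C)=\frac1{|\Omega^c|}\sum_{(i,j)\in\Omega^c}\mathbb 1\{X_{ij}\in\widehat C(i,j)\},$$
which is set to one if $\Omega^c$ is empty.

Fix constants $r,\mu,\zeta,\beta>0$ and $\alpha\in(0,1)$. A subspace of $\mathbb R^d$ is *incoherent* if its dimension is at most $r$ and its vectors satisfy $\|u\|_\infty^2\le(\mu r/d)\|u\|_2^2$. We use two classes of matrices.

- The class $\mathcal L$ contains the matrices with entries in $[-\zeta,\zeta]$ whose rows lie in an incoherent subspace and whose columns, together with $\mathbf 1$, lie in an incoherent subspace. Thus $r$ includes an intercept.
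- The class $\mathcal K$ contains the matrices that are nonzero on at most a fraction $\beta$ of the observed entries of each row and each column.

A procedure is **valid** if $\mathbb E[\operatorname{AvgCov}(\widehat C)]\ge1-\alpha$ for every fixed $\Omega$, every $X^*\in\mathcal L$, every $S^*\in\mathcal K$, and i.i.d. noise with any law. The outliers may therefore be adversarial in position and size, but may not depend on the noise.

### 2.2 A two-stage procedure via test inversion

The first stage collects all explanations that fit the data. The second chooses intervals that have the required coverage under each of them. A *candidate* is a triple $(L,S,\lambda)$ with $L\in\mathcal L$, $S\in\mathcal K$ and $\lambda$ a noise law. A *test set* is a set $\{(i,j):A_{ij}>0\}$ with $\operatorname{rank}A\le4r^2$. Every submatrix, meaning a product of a set of rows and a set of columns, is a test set.

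**Algorithm 1.**

*Inputs:* $Y_\Omega$ and $\alpha,r,\mu,\zeta,\beta$.

1. Put $\tau=11r\sqrt{nd\log(22d)}$. Accept $(L,S,\lambda)$ if, for every test set $J$ and every matrix $T$ of rank at most $r$,
$$\Big|\sum_{(i,j)\in J\cap\Omega}\Big[\mathbb 1\{Y_{ij}\le T_{ij}\}-\lambda\big((-\infty,T_{ij}-L_{ij}-S_{ij}]\big)\Big]\Big|\le\tau. \tag{1}$$
2. Consider the systems of closed intervals $C(i,j)$ with endpoints in $d^{-1}\mathbb Z$ such that every accepted candidate satisfies
$$\frac1{|\Omega^c|}\sum_{(i,j)\in\Omega^c}\lambda\big(C(i,j)-L_{ij}\big)\ge1-\alpha+\frac1d. \tag{2}$$

*Output:* a system whose longest interval is shortest, with ties broken by a fixed enumeration. If no system exists, output $\mathbb R$ for every entry.

**Remark 1.** The algorithm receives no information about the noise law or the outlier pattern beyond the bound $\beta$. Its purpose is to establish what is statistically possible, and it is not computationally efficient. The events in its definition are analytic or co-analytic, hence universally measurable.

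## 3 Theoretical results

### 3.1 Common factors

Let $Q$ be a law with $Q(\{0\})=0$, describing the shape of the outliers. At rate $w$, an entry of the sparse component has law, up to scale,
$$Q_w=(1-w)\delta_0+wQ.$$
For rates $0\le w_-\le w_+<1/4$, define the **irremovable fraction**
$$\theta=\sup\big\{1-F(\{0\}):\ F\text{ is a factor of both }Q_{w_-}\text{ and }Q_{w_+},\ F(\{0\})>1/2\big\}.$$
A common factor can be moved from the outliers into the noise without changing the law of the data. We call $Q$ *lighter than Poisson* if
$$\frac{-\log Q(|x|>t)}{t\log t}\to\infty\qquad(t\to\infty).$$
Bounded and sub-Gaussian laws have this property.

**Lemma 1.**

(a) *If $F*G=Q_w$ with $w<1/2$ and $F(\{0\})>1/2$, then $F(\{0\})$ and $G(\{0\})$ are at least $1-w$. Hence $\theta\le w_-$, with equality when $w_-=w_+$.*

(b) *If $w_-<w_+$ and $Q$ is lighter than Poisson, then $\theta=0$.*

(c) *If $w_->0$ and $Q$ is the Poisson$(1)$ law conditioned to be positive, then $\theta>0$.*

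(d) *If $Q$ is standard Cauchy, then $\theta=w_-$.*

### 3.2 Theoretical guarantee

Coverage needs no assumptions beyond Section 2.1.

**Theorem 1.** *Algorithm 1 is valid for every $d\ge1/\alpha$.*

We evaluate length as $d\to\infty$, along any sequence $X^*\in\mathcal L$, under the following assumptions.

**Assumption 1 (Sampling and sparsity).** Entries are observed independently with probabilities $p\le p_{ij}\le\min\{\kappa p,1-c_0\}$, where $\kappa\ge1$ and $c_0>0$ are constants and $p$ may depend on $d$. Moreover,
$$\varepsilon_d:=\sqrt{\frac{\log d}{pd}}\to0,\qquad 4\kappa\beta\mu r<1.$$

**Assumption 2 (Noise and outliers).** The variables $E_{ij}\sim\nu$ and $S^*_{ij}\sim Q_{w_{ij}}^{[M_d]}$ are mutually independent and independent of $\Omega$. The laws $\nu$ and $Q$ are fixed.

**Assumption 3 (Range of the rates).** There are constants $w_-\le w_+<\beta$ with all $w_{ij}\in[w_-,w_+]$. There are submatrices $J_\pm$ with $|J_\pm|/(\varepsilon_dd^2)\to\infty$ on which $w_{ij}\to w_\pm$ uniformly.

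**Remark 2.** The bound on $\beta$ has the usual RPCA order $1/(\mu r)$. Since $\mathbf 1$ lies in an incoherent subspace, $\mu r\ge1$ and so $\beta<1/4$. Assumption 3 holds for $w_{ij}=f(i/d,j/d)$ with any continuous $f:[0,1]^2\to[0,\beta)$, also after unknown permutations of the rows and columns. In that case $w_\pm$ are the extremes of $f$.

A procedure **attains** $\ell$ if, with probability tending to one, all its intervals have length at most $\ell$. We call $\nu$ *pure* if its only factor with mass above $1/2$ at zero is $\delta_0$, so that $\nu$ is not itself a contaminated law. Gaussian laws are pure, because all their factors are Gaussian or degenerate by Cramér's theorem.

**Theorem 2.** *Let Assumptions 1–3 hold and let $M_d\to\infty$.*

(a) *If a valid procedure attains $\ell$, then $(1-\theta)\,c_\nu(\ell)\ge1-\alpha$. In particular, no finite length is attainable if $\theta>\alpha$.*

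(b) *If $1-c_\nu(\ell_0)<\frac23(\alpha-\theta)$, then Algorithm 1 attains every $\ell>\ell_0+6\zeta$. In particular, it attains a finite length if $\theta<\alpha$.*

(c) *Suppose that $\nu$ is pure, and that $Q$ has no atoms or $\theta=0$. If $(1-\theta)\,c_\nu(\ell_0)>1-\alpha$, then Algorithm 1 attains every $\ell>\ell_0$.*

Combining Theorem 2 with Lemma 1 gives two corollaries.

**Corollary 1.** *In Theorem 2, let $\nu=\mathcal N(0,\sigma^2)$, and let $Q$ have no atoms or $\theta=0$. The infimum of the lengths attainable by valid procedures is*
$$\ell^*=\begin{cases}2\sigma\,\Phi^{-1}\!\Big(\dfrac12+\dfrac{1-\alpha}{2(1-\theta)}\Big),&\theta<\alpha,\\[2mm] \infty,&\theta\ge\alpha,\end{cases}$$
*where $\Phi$ is the standard normal distribution function. Algorithm 1 attains every $\ell>\ell^*$.*

At $\theta=0$ this is the *oracle length* $2\sigma\Phi^{-1}(1-\alpha/2)$, which would be used by someone who knew $X^*$ and $\nu$.

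**Corollary 2.** *In Theorem 2, let $Q$ be lighter than Poisson and let $w_->\alpha$. For every noise law, a valid procedure attaining a finite length exists if and only if $w_-<w_+$.*

**Remark 3.** Take a constant rate $w$ and any trimming rule that achieves the Gaussian oracle length. The same data arise with no outliers and noise law $\nu*Q_w^{[M_d]}$. The proof of Theorem 2(a) shows that the rule then has coverage at most $(1-w)(1-\alpha)+o(1)$, although no outlier survives trimming. A coverage bound that charges only for surviving outliers therefore cannot extend to such rules. The argument of Yuan et al. (2026) treats the discarded entries as a subset drawn independently of their values.

**Remark 4.** The restrictions in our definition of validity are needed. If $X$ may be arbitrary, it can absorb all of $S^*$. If the outliers may depend on the noise, the data can be reproduced with noise law $\nu*Q_{w_-}^{[M_d]}$, by corrupting only entries where this noise has no jump. The proof of Theorem 2(a) then applies with $w_-$ in place of $\theta$.

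The effect persists when the outliers are too small to be recognized individually.

**Theorem 3.** *Let Assumptions 1–3 hold with $M_d=1$, $\nu=\mathcal N(0,\sigma^2)$ and $Q$ sub-Gaussian. If $w_-=w_+=w$, a valid procedure can attain $\ell$ only if $c_{\nu*Q_w}(\ell)\ge1-\alpha$. If $w_-<w_+$, Algorithm 1 attains every length above the oracle length.*

The last result resolves the jump between constant and varying rates.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\nu=\mathcal N(0,\sigma^2)$, $Q$ supported in $[-1,1]$ and $M_d\ge2\sigma\sqrt{\log d}$. Fix $w\in(0,\beta)$ and let $\eta_d\to0$. Consider the rate matrices with entries in $[w-\eta_d,w+\eta_d]$ that equal each endpoint on some submatrix of at least $d^2/9$ entries.*

(a) *If $\eta_d\sqrt{pd/\log d}\to\infty$, Algorithm 1 attains every length above the oracle length, for every sequence of such matrices.*

(b) *If $\eta_d\sqrt{pd}\to0$, and a valid procedure attains $\ell$ for every such sequence, then $(1-w)\,c_\nu(\ell)\ge1-\alpha$.*

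## 4 Examples

Take standard Gaussian noise, $\alpha=0.01$, $\beta=0.04$, $\kappa\mu r\le6$ and $M_d\to\infty$. The following values are computed from Lemma 1 and Corollary 1.

| Setting | Outlier law $Q$ | $(w_-,w_+)$ | $\theta$ | Optimal length |
|---|---|---|---|---|
| 1 | No outliers | (0, 0) | 0 | 5.15 |
| 2 | Uniform on $[-1,1]$ | (0.5%, 0.5%) | 0.5% | 5.61 |
| 3 | Uniform on $[-1,1]$ | (2%, 2%) | 2% | $\infty$ |
| 4 | Uniform on $[-1,1]$ | (2%, 3%) | 0 | 5.15 |
| 5 | Cauchy | (2%, 3%) | 2% | $\infty$ |
| 6 | Cauchy | (0.5%, 3%) | 0.5% | 5.61 |

Setting 4 has more outliers than Setting 3, yet the optimal length falls from infinity to the oracle value. In Setting 5, the sum of two outliers resembles a single one, so the argument of the Introduction is unavailable.

## 5 Discussions

Uniformly random support is a favorable case for recovering the low-rank component. For distribution-free prediction it is the least favorable case, since it makes the outliers indistinguishable from noise. A small variation in the rate removes this ambiguity for light-tailed outliers.

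Three questions remain. First, Algorithm 1 searches over all candidates, and a practical method with the same guarantees would be valuable. Second, our length bounds use compactness and give no rate of convergence. Third, for noise that is not pure we have found the threshold for bounded intervals, but not the exact length.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use a special case of the classical rigidity of zero-free characteristic functions, whose short proof is included.

**Lemma 2.** *Suppose that $F(\{0\})>1/2$ and that $\varphi_F$ extends to an entire function without zeros, with $\log\max_{|z|\le R}|\varphi_F(z)|\le e^{o(R)}$. Then $F=\delta_0$.*

**Proof of Lemma 1.** (a) The largest atom of a convolution is at most the largest atom of either factor. Thus $f=F(\{0\})\ge1-w$, and $G$ has an atom of mass $g\ge1-w$. If that atom were not at zero, then
$$1-w=\sum_xF(\{x\})G(\{-x\})\le f(1-g)+(1-f)g<\tfrac12,$$
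which is false. When $w_-=w_+$, the choice $F=Q_{w_-}$ gives $\theta=w_-$. We record the consequence
$$F\le2Q_w,\qquad G\le2Q_w. \tag{3}$$

(b) Fix $K>0$ and put $t_0=e^{(R+1)/K}$. For large $R$ and $t\ge t_0$, we have $Q(|x|>t)\le e^{-Kt\log t}\le e^{-(R+1)t}$. Hence $\int e^{R|x|}\,dQ\le e^{Rt_0}+R$. Since $K$ is arbitrary, $\log\int e^{R|x|}\,dQ\le e^{o(R)}$.

Let $F*G_\pm=Q_{w_\pm}$ with $F(\{0\})>1/2$. By (3), all these characteristic functions are entire and obey the growth bound of Lemma 2. A zero $z$ of $\varphi_F$ would give
$$1+w_-(\varphi_Q(z)-1)=0=1+w_+(\varphi_Q(z)-1),$$
which is impossible when $w_-\ne w_+$. Lemma 2 gives $F=\delta_0$.

(c) The generating function of $Q_w$ is $a+be^z$, where $b=w/(e-1)$ and $a=1-w-b\in(0,1)$. Divide it by the Poisson$(s)$ generating function $e^{s(z-1)}$. The quotient has coefficients $e^s[a(-s)^k+b(1-s)^k]/k!$, which are nonnegative when $s/(1-s)\le b$. For small $s>0$, the Poisson$(s)$ law is therefore a common factor, and $\theta\ge1-e^{-s}$.

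(d) For $w<1/2$, the law $Q_w$ has the convolution inverse
$$Q_w^{-1}=\frac1{1-w}\sum_{k\ge0}\Big(\frac{-w}{1-w}\Big)^kQ^{*k}, \tag{4}$$
a signed measure of total variation at most $1/(1-2w)$. With $\rho=w_-/(1-w_-)\le1/2$,
$$Q_{w_+}*Q_{w_-}^{-1}=\frac{1-w_+}{1-w_-}\,\delta_0+\frac{w_+-w_-}{(1-w_-)^2}\,(Q-\rho\,Q*Q)*\sum_{j\ge0}\rho^{2j}Q^{*2j}.$$
The density of $Q*Q$ relative to $Q$ is $2(1+x^2)/(4+x^2)\le2$, so this measure is nonnegative. Thus $Q_{w_-}$ is a common factor, and (a) gives $\theta=w_-$. ∎

**Proof of Lemma 2.** Write $\varphi_F=e^g$ with $g$ entire and $g(0)=0$. The Borel–Carathéodory inequality gives
$$\max_{|z|\le R}|g|\le2\max_{|z|\le2R}\operatorname{Re}g\le e^{o(R)},$$
so $g$ has exponential type zero. On $\mathbb R$, the function $\varphi_F$ stays in the disc with center $F(\{0\})$ and radius $1-F(\{0\})$. This disc is a compact subset of the open right half-plane, so $g$ is bounded on $\mathbb R$. An entire function of exponential type zero that is bounded on $\mathbb R$ is constant (Boas, 1954, Chapter 6). Hence $g=0$. ∎

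### A.2 Proof of Theorem 1

**Lemma 3.** (a) *For fixed $\Omega$ and independent $Y_{ij}$, with probability at least $1-1/d$,*
$$\Big|\sum_{J\cap\Omega}\big[\mathbb 1\{Y_{ij}\le T_{ij}\}-\mathbb P(Y_{ij}\le T_{ij})\big]\Big|\le\tau$$
*for all test sets $J$ and all $T$ of rank at most $r$.*

(b) *Under Assumption 1, there is a constant $C$ such that, with probability tending to one, $\big||J\cap\Omega|-\sum_Jp_{ij}\big|\le C\varepsilon_dpd^2$ for all test sets $J$.*

**Proof of Theorem 1.** By Lemma 3(a), the true triple is accepted with probability at least $1-1/d$. The unobserved noise is independent of the data. On the acceptance event, (2) therefore makes the conditional expectation of $\operatorname{AvgCov}$ at least $1-\alpha+1/d$. The output $\mathbb R$ also meets this bound. Finally, $(1-1/d)(1-\alpha+1/d)\ge1-\alpha$ for $d\ge1/\alpha$. ∎

**Proof of Lemma 3.** Warren's bound states that $m$ real polynomials of degree at most two in $v\le m$ variables have at most $(16em/v)^v$ sign patterns in $\{-,0,+\}^m$ (Alon, 1995). For $v>m$, use the bound $3^m$. Thus, for fixed $B$, the matrices $B-UV^\top$ with $U,V\in\mathbb R^{d\times k}$ have at most $(22d)^{2kd}$ sign patterns.

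For fixed $Y$, there are consequently at most $N=(22d)^{10r^2d}$ sets of the form $J\cap\Omega\cap\{Y\le T\}$. Symmetrization and the maximal inequality for Rademacher sums bound the expected supremum in (a) by $2\sqrt{2n\log(2N)}$. The bounded differences inequality adds at most $\sqrt{(n\log d)/2}$, with failure probability $1/d$. The sum is at most $\tau$.

For (b), each count has variance at most $\kappa pd^2$. Bernstein's inequality bounds the failure probability for one set by $2\exp\{-C^2d\log d/(2\kappa+o(1))\}$. Take a union bound over at most $N$ sets, with $C$ large. ∎

### A.3 Proof of Theorem 2

**Proof of part (a).** Let $F$ be a common factor with $F(\{0\})>1/2$. Each $Q_{w_{ij}}$ is a convex combination of $Q_{w_-}$ and $Q_{w_+}$. By Lemma 1(a), it equals $F*G_{ij}$ for a law with $G_{ij}(\{0\})\ge1-w_+$.

Consider the model with the same $X^*$ and sampling, noise law $\nu'=\nu*F^{[M_d]}$, and independent outliers $S'_{ij}\sim G_{ij}^{[M_d]}$. It gives the data the same law. With probability tending to one, every row and column has at least $pd/2$ observations. Since $w_+<\beta$ and $pd/\log d\to\infty$, Hoeffding's inequality then gives $\mathbb P(S'\in\mathcal K)\to1$. A valid procedure thus has expected coverage at least $1-\alpha-o(1)$ in this model.

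Given the data, an interval of length at most $\ell$ covers an unobserved entry with probability at most $c_{\nu'}(\ell)$. Hence $1-\alpha\le\liminf c_{\nu'}(\ell)$. For any $R>0$, the translate $[a,a+\ell]-M_dy$ meets $[-R,R]$ only for $y$ in an interval of length $(2R+\ell)/M_d$. Therefore
$$c_{\nu'}(\ell)\le\nu(|x|>R)+c_\nu(\ell)\,c_F\big((2R+\ell)/M_d\big).$$
As $t\downarrow0$, $c_F(t)$ tends to the largest atom of $F$, which is $F(\{0\})$. Letting $d\to\infty$ and then $R\to\infty$ gives $1-\alpha\le F(\{0\})c_\nu(\ell)$. Take the infimum over $F$. ∎

**Setup for the upper bounds.** Let $\mathcal G_d$ be the event on which both parts of Lemma 3 hold. Part (a) is applied conditionally on $\Omega$, with the laws of Assumption 2. Then $\mathbb P(\mathcal G_d)\to1$, and on $\mathcal G_d$,
$$n\asymp pd^2,\qquad|\Omega^c|\asymp d^2,\qquad\tau\asymp\varepsilon_dpd^2.$$

To prove that Algorithm 1 attains $\ell$, we propose deterministic intervals of a fixed length below $\ell$. It suffices to show that, for large $d$, they satisfy (2) for every outcome in $\mathcal G_d$ and every accepted candidate. Rounding outward adds at most $2/d$ to their length.

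Suppose that they do not. Along a subsequence of dimensions, choose outcomes in $\mathcal G_d$ and accepted candidates $(L,S,\lambda)$ that violate (2). Everything is now deterministic, and we pass to further subsequences freely.

We first center the candidate. Put $D=L-X^*$. For every real $a$, the matrix $X^*+a\mathbf 1\mathbf 1^\top$ has rank at most $r$, so $D-a\mathbf 1\mathbf 1^\top$ has rank at most $2r$. Partition $[-2\zeta,2\zeta]$ into $K_d=\lceil\varepsilon_d^{-1/2}\rceil$ intervals of equal length, and group the entries by the interval containing $D_{ij}$. Each group is a test set, since it is the positivity set of $(D-a\mathbf 1\mathbf 1^\top)\circ(b\mathbf 1\mathbf 1^\top-D)$ for suitable $a,b$.

Fewer than $n/4$ observed entries have $S_{ij}\ne0$. The groups in which more than a third of the observed entries have this property therefore hold fewer than $3n/4$ observations. So some group $J_\circ$ has at least $n/(4K_d)$ observed entries, of which at least two thirds have $S_{ij}=0$. Let $m$ be the midpoint of its interval. Put
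$$Z=D-m\mathbf 1\mathbf 1^\top,$$
and let $\lambda_d$ be $\lambda$ shifted by $m$. Under the candidate, $X_{ij}$ is $X^*_{ij}+Z_{ij}$ plus a draw from $\lambda_d$.

For a test set $J$, let $\Gamma_J$ be the empirical law of $Z_{ij}+S_{ij}$ over $J\cap\Omega$, and let $w(J)$ be the average of $w_{ij}$ there. Taking $T=X^*+x\mathbf 1\mathbf 1^\top$ in (1) and Lemma 3(a) gives
$$\big\|\lambda_d*\Gamma_J-\nu*Q_{w(J)}^{[M_d]}\big\|_K\le\frac{2\tau}{|J\cap\Omega|}. \tag{5}$$
Call a sequence of test sets *large* if the right side tends to zero. The sets $J_\circ$ are large by construction, and $J_\pm$ are large by Lemma 3(b). We may assume that $\lambda_d\to\lambda_0$ and $\Gamma_{J_\circ}\to\Gamma_\circ$ vaguely, where the limits may have mass below one. Since $Z\to0$ uniformly on $J_\circ$,
$$\Gamma_\circ(\{0\})\ge2/3. \tag{6}$$

Two auxiliary lemmas are needed. The first relates the scale of the noise to that of the outliers, and the second controls the low-rank component.

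**Lemma 4.** *Let $M_d\to\infty$ and $w_d\to w<1/4$, and let the laws $\lambda_d,\Gamma_d$ satisfy $\|\lambda_d*\Gamma_d-\nu*Q_{w_d}^{[M_d]}\|_K\to0$. Suppose that they have vague limits $\lambda_0,\Gamma_0$, one of which has mass above $1/2$. Then both do, and $\lambda_d^{[1/M_d]}$ and $\Gamma_d^{[1/M_d]}$ are tight. Every joint weak limit point $(F,G)$ of these rescaled laws satisfies*
$$F*G=Q_w,\qquad F(\{0\})=\lambda_0(\mathbb R),\qquad G(\{0\})=\Gamma_0(\mathbb R).$$
*Moreover, $\lambda_0*\Gamma_0\le(1-w)\nu$.*

**Lemma 5.** *Suppose that, along any subsequence, every vague limit point of $\Gamma_J$ for large test sets $J$ has mass at least $3/4$ at zero. Then $\|Z\|_F=o(d)$.*

**Proof of part (b).** Apply Lemma 4 to $J_\circ$, using (6). Along a subsequence, $\lambda_d^{[1/M_d]}\to F$ with $F(\{0\})=\lambda_0(\mathbb R)>1/2$. Lemma 4 now applies to every large sequence of test sets. Applied to $J_-$ and $J_+$, it shows that $F$ is a factor of both $Q_{w_-}$ and $Q_{w_+}$. Hence
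$$\lambda_0(\mathbb R)\ge1-\theta. \tag{7}$$
Also $\frac23\lambda_0\le\lambda_0*\Gamma_\circ\le\nu$. Choose $I=[a,a+\ell_0]$ with $\nu(I^c)<\frac23(\alpha-\theta)$. Then
$$\lambda_0(I)\ge1-\theta-\tfrac32\nu(I^c)>1-\alpha.$$

For fixed $h>0$, take the proposed interval at every entry to be $[a-3\zeta-h,\ a+\ell_0+3\zeta+h]$. This choice does not depend on the candidates. Since $|X^*_{ij}+Z_{ij}|=|L_{ij}-m|\le3\zeta$, the left side of (2) is at least $\lambda_d((a-h,a+\ell_0+h))$. Its lower limit exceeds $1-\alpha$, which contradicts the violation of (2). As $h$ is arbitrary, (b) follows. ∎

**Proof of part (c).** The construction of $F$ and the bound (7) still apply. The law $F$ has no atom outside zero: if $\theta=0$ it is $\delta_0$, and if $Q$ has no atoms this follows from (3). For the limits associated with any large sequence, we therefore have $F(\{0\})G(\{0\})=1-w$. The two sides of $\lambda_0*\Gamma_0\le(1-w)\nu$ have equal mass, so they are equal. Writing bars for normalization to mass one,
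$$\bar\lambda_0*\bar\Gamma_0=\nu.$$

For $J_\circ$, purity and (6) give $\bar\Gamma_\circ=\delta_0$. Thus $\bar\lambda_0=\nu$, and (7) gives $\lambda_0\ge(1-\theta)\nu$. For any other large sequence, $\nu*\bar\Gamma_0=\nu$. The characteristic function of $\bar\Gamma_0$ then equals one near the origin, so $\bar\Gamma_0=\delta_0$. It follows that $\Gamma_0(\{0\})=G(\{0\})\ge1-w>3/4$, and Lemma 5 gives $\|Z\|_F=o(d)$.

Choose $I=[a,a+\ell_0]$ with $(1-\theta)\nu(I)>1-\alpha$. Take the proposed intervals to be $X^*_{ij}+[a-2h,\ a+\ell_0+2h]$. All but $o(d^2)$ entries have $|Z_{ij}|\le h$, and $|\Omega^c|\asymp d^2$. The left side of (2) therefore has lower limit at least $\lambda_0(I)>1-\alpha$, a contradiction. ∎

**Proof of Lemma 4.** Put $\pi_d=\nu*Q_{w_d}^{[M_d]}$. For $R'>0$, uniformly in $0\le a<b\le\infty$,
$$\lambda_d(a+R'<|x|\le b-R')\ \Gamma_d([-R',R'])\le\pi_d(a<|x|\le b)+o(1). \tag{8}$$
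The same holds with the two laws exchanged.

Take $b=\infty$, let $d\to\infty$, and then let $a,R'\to\infty$. This gives $(1-\lambda_0(\mathbb R))\Gamma_0(\mathbb R)\le w<1/4$, and likewise with the laws exchanged. Hence both masses exceed $1/2$.

Fix $R'$ such that $\Gamma_d([-R',R'])\ge1/2$ for large $d$. With $a=KM_d$ and $b=\infty$, (8) gives
$$\limsup\lambda_d(|x|>KM_d+R')\le2Q(|x|\ge K).$$
This proves tightness of $\lambda_d^{[1/M_d]}$, and the argument for $\Gamma_d^{[1/M_d]}$ is symmetric. The Kolmogorov norm is invariant under scaling and $\pi_d^{[1/M_d]}\to Q_w$ weakly, so $F*G=Q_w$.

Next take $a=R$ and $b=2\delta M_d$ in (8), to obtain
$$\limsup\lambda_d(R+R'<|x|\le\delta M_d)\le2\nu(|x|>R)+2Q([-2\delta,2\delta]).$$
By the portmanteau theorem, $F(\{0\})$ is at most $\lambda_0(\mathbb R)$ plus this right side, which vanishes as $R\to\infty$ and $\delta\to0$. Conversely, $F([-\delta,\delta])\ge\lambda_0(\mathbb R)$ for every $\delta>0$. Thus $F(\{0\})=\lambda_0(\mathbb R)$, and symmetrically $G(\{0\})=\Gamma_0(\mathbb R)$.

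Finally, $\pi_d\to(1-w)\nu$ vaguely, since $Q(\{0\})=0$. For continuous $f\ge0$ of compact support, vague convergence of the product measures gives
$$\int f\,d(\lambda_0*\Gamma_0)\le\liminf\int f\,d(\lambda_d*\Gamma_d)=(1-w)\int f\,d\nu.\qquad∎$$

**Proof of Lemma 5.** Fix $h>0$ and let $B=\{(i,j):|Z_{ij}|>h\}$. Let $I$ be the set of rows with more than $2\kappa\beta d$ entries in $B$. Then $J=B\cap(I\times[d])$ is a test set: take $(Z-h\mathbf 1\mathbf 1^\top)\circ(Z+h\mathbf 1\mathbf 1^\top)$ and set the rows outside $I$ to zero.

Suppose that $|I|/d$ is bounded below along a subsequence. Lemma 3(b) gives $|J\cap\Omega|\ge(2-o(1))\kappa\beta pd|I|$, so $J$ is large. By hypothesis, a fraction at least $3/4-o(1)$ of its observed entries have $|Z_{ij}+S_{ij}|<h$, and hence $S_{ij}\ne0$. The rows in $I$ thus contain at least $(3/2-o(1))\kappa\beta pd|I|$ observed nonzero entries of $S$. But $S\in\mathcal K$ and Lemma 3(b) allow at most $(1+o(1))\kappa\beta pd|I|$. Therefore $|I|=o(d)$, and the same argument applies to columns.

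Remove these rows and columns from $B$, leaving a set $B'$ with at most $2\kappa\beta d$ entries in each row and column. Let $\Pi$ be the orthogonal projection onto an incoherent subspace containing $\mathbf 1$ and the columns of $L$. Write
$$Z=Z_1+Z_2,\qquad Z_1=\Pi Z,\qquad Z_2=\Pi X^*-X^*.$$
The columns of $Z_1$ lie in an incoherent subspace, as do the rows of $Z_2$. Also $\|Z\|_F^2=\|Z_1\|_F^2+\|Z_2\|_F^2$. Summing by columns for $Z_1$ and by rows for $Z_2$ gives
$$\sum_{B'}Z_{ij}^2\le2\sum_{B'}(Z_1)_{ij}^2+2\sum_{B'}(Z_2)_{ij}^2\le4\kappa\beta\mu r\,\|Z\|_F^2.$$
Since $|Z_{ij}|\le4\zeta$, the removed entries contribute $o(d^2)$. Hence
$$(1-4\kappa\beta\mu r)\|Z\|_F^2\le h^2d^2+o(d^2).$$
Let $h\downarrow0$. ∎

### A.4 Proof of Theorem 3

If $w_-=w_+=w$, the data have the same law as in the model with no outliers and noise law $\nu*Q_w$. The first claim follows as in Theorem 2(a).

For the second claim, use the setup of Section A.3, which does not require $M_d\to\infty$. Inequality (8) also remains valid. Together with (5) and (6), it shows that $\lambda_d$ is tight, and then that $\Gamma_J$ is tight for every large sequence. All limits therefore satisfy
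$$\lambda_0*\Gamma_0=\nu*Q_w,\qquad w=\lim w(J).$$
By (8), factors of a sub-Gaussian law are sub-Gaussian. Their characteristic functions are entire of order at most two.

The function $\varphi_\nu$ has no zeros, and $\varphi_{Q_{w_-}}$ and $\varphi_{Q_{w_+}}$ have no common zero. Using $J_\pm$, we conclude that $\varphi_{\lambda_0}$ has no zeros. By Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two, so $\lambda_0=\mathcal N(b,s^2)$ for some $b$ and $s\ge0$.

For $J_\circ$ this gives
$$\varphi_{\Gamma_\circ}(t)=e^{-ibt-(\sigma^2-s^2)t^2/2}\,\varphi_{Q_w}(t).$$
On $\mathbb R$ we have $|\varphi_{\Gamma_\circ}|\in[1/3,1]$ by (6), and $|\varphi_{Q_w}|\in[1/2,1]$. Hence $s=\sigma$. Now $\Gamma_\circ$ has mass at least $3/4$ at $-b$ and at least $2/3$ at zero, so $b=0$.

Thus $\lambda_0=\nu$, and every limit $\Gamma_0$ equals the corresponding $Q_w$. Lemma 5 applies, and the last paragraph of the proof of Theorem 2(c), with $\theta=0$, completes the argument. ∎

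### A.5 Proof of Theorem 4

**Proof of part (a).** Write $\eta=\eta_d$ and $w_\pm=w\pm\eta$, and let $J_\pm$ be the two submatrices. Use the setup of Section A.3. Lemma 4, applied to $J_\circ$, gives $F_d:=\lambda_d^{[1/M_d]}\to F$ with $F(\{0\})=\lambda_0(\mathbb R)>1/2$. It suffices to prove that $F=\delta_0$, since the proof of Theorem 2(c) then applies with $\theta=0$.

Put $\nu_d=\nu^{[1/M_d]}$ and $G_d^\pm=\Gamma_{J_\pm}^{[1/M_d]}$. By (5),
$$\|F_d*G_d^\pm-\nu_d*Q_{w_\pm}\|_K=O(\varepsilon_d). \tag{9}$$
We have $\nu_d(|x|>1)\le2d^{-2}=O(\varepsilon_d)$, and $F_d([-1,1])>1/2$ for large $d$. Hence $G_d^\pm(|x|>3)=O(\varepsilon_d)$, and
$$(\nu_d*G_d^\pm)(|x|>4)=O(\varepsilon_d). \tag{10}$$

Convolution with a signed measure multiplies the Kolmogorov norm by at most its total variation. Convolve each relation in (9) with the other law $G_d^\mp$ and subtract. This eliminates $F_d$:
$$\|\nu_d*(G_d^+*Q_{w_-}-G_d^-*Q_{w_+})\|_K=O(\varepsilon_d).$$
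Substitute $Q_{w_+}=Q_{w_-}+2\eta(Q-\delta_0)$, convolve with the inverse (4) and divide by $2\eta$. With $H_d=\nu_d*G_d^-*(Q-\delta_0)*Q_{w_-}^{-1}$, we obtain
$$\Big\|\frac{\nu_d*(G_d^+-G_d^-)}{2\eta}-H_d\Big\|_K=O(\varepsilon_d/\eta)\to0.$$
By (10), the first measure has total variation $O(\varepsilon_d/\eta)$ outside $[-4,4]$. Integration by parts now gives $\int f\,dH_d\to0$ for every smooth $f$ with compact support disjoint from $[-4,4]$.

By Lemma 4, we may assume that $G_d^-\to G$ weakly, with $F*G=Q_w$. Also $Q_{w_-}^{-1}\to Q_w^{-1}$ in total variation. Hence $H_d$ converges weakly to
$$H=G*(Q-\delta_0)*Q_w^{-1},$$
and $H$ is supported in $[-4,4]$. We have $F*H=Q-\delta_0$, and therefore
$$F*(G-wH)=\delta_0.$$
By (3), $F$ and $G$ are supported in $[-1,1]$. Both measures in the last convolution thus have entire Fourier transforms of exponential type, and their product is one. So $\varphi_F$ has no zeros, and Lemma 2 gives $F=\delta_0$. ∎

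**Proof of part (b).** We use the second-moment method. Draw independent uniform signs $u_i,v_j$ and put $w_{ij}=w+\eta u_iv_j$. Compare this mixture with the constant rate $w$. Under both, the data are generated in the same way from $\Omega$ and the indicators $\mathbb 1\{S^*_{ij}\ne0\}$ on $\Omega$. It is therefore enough to compare the laws of these variables.

Put $\gamma=\eta^2/(w(1-w))$, and let $a_i,b_j$ be independent uniform signs. The second moment of the likelihood ratio is
$$\begin{aligned}
\mathbb E\prod_{i,j}(1+\gamma p_{ij}a_ib_j)
&\le\mathbb E\exp\Big\{\frac{\gamma^2}2\sum_i\Big(\sum_jp_{ij}b_j\Big)^2\Big\}\\
&\le\frac1d\sum_i\mathbb E\exp\Big\{\frac{\gamma^2d}2\Big(\sum_jp_{ij}b_j\Big)^2\Big\}\\
&\le(1-\gamma^2\kappa^2p^2d^2)^{-1/2}\to1.
\end{aligned}$$
The first step uses $1+x\le e^x$ and averages over the $a_i$. The second is Jensen's inequality. The third holds because $\sum_jp_{ij}b_j$ is sub-Gaussian with variance proxy $\kappa^2p^2d$. The total variation distance between the two data laws thus tends to zero.

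With probability tending to one, each of $u$ and $v$ has at least $d/3$ entries of each sign, so the rate matrix belongs to the stated class. A procedure that attains $\ell$ for every sequence in this class does so uniformly over it. It therefore attains $\ell$ under the mixture, and hence under the constant rate $w$. For that rate $\theta=w$, and Theorem 2(a) gives $(1-w)c_\nu(\ell)\ge1-\alpha$. ∎
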